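# Matrix Completion Has No Spurious Local Minima at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factored least squares objective for low-rank matrix completion, with the usual penalty on long rows. Every local minimum of this objective is known to be global once enough entries are observed. For an $n\times n$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$, however, the best bound asks for at least order $\mu^2r^2\kappa^2n$ entries. This is quadratic in the rank and is vacuous for $r>\sqrt n$. We show that $O(\mu r\kappa\, n\log n)$ random entries suffice, for positive semidefinite and for general matrices. When $\kappa$ is bounded, this is the information-theoretic limit. We also show that the dependence on $\kappa$ is correct: when $\mu r$ grows as a power of $n$, there are ill-conditioned positive semidefinite matrices for which spurious local minima persist up to a constant multiple of $\mu r\kappa\, n\log n$ entries. The upper bound rests on a restricted isometry inequality for entry sampling whose error term does not depend on the rank and vanishes at the true factor.

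## I. Introduction

Matrix completion asks for a low-rank matrix given a small random subset of its entries. It is a basic model for recommendation, and a standard test case in the theory of nonconvex learning. In practice one writes the unknown matrix as a product of thin factors and runs a local search on the squared error. Ge, Lee and Ma [11] gave an explanation for the success of this method: with a penalty on long rows of the factors, and with enough observations, the objective has no spurious local minima.

The question we address is how many observations this takes. A rank-$r$ matrix has about $nr$ parameters, and any method needs order $\mu rn\log n$ random entries [4]. All proofs of a benign landscape that we know of need order $nr^2$ entries or more, even for perfectly conditioned matrices. Carefully initialized algorithms have recently reached a linear dependence on $r$, but their analyses follow one trajectory and say nothing about the other critical points. It has therefore remained possible that there is a wide range of sample sizes in which a well-conditioned matrix is recoverable while the factored objective has bad local minima.

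We show that there is no such range. For ill-conditioned matrices there is one, and we determine its extent.

**Paper Contributions:**

1. We prove that the factored objective has no spurious local minima at sampling rate $p\gtrsim\mu r\kappa\log n/n$. The result covers rectangular matrices, arbitrary noise and approximate critical points.
2. We construct spurious local minima at sampling rates up to $c_\gamma\,\mu r\kappa\log n/n$, for $\mu r\ge n^\gamma$ and $\kappa$ above a constant. In this regime the threshold is thus determined up to a constant factor.
3. We prove a restricted isometry inequality for entry sampling that holds uniformly over factors with bounded rows and any number of columns.

## II. Problem Setup

Let $Z\in\mathbb R^{n\times r}$ be a fixed matrix of rank $r$, and let $M=ZZ^\top$. The nonzero eigenvalues of $M$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$.

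Let $\mathcal I\subseteq[n]^2$ be a symmetric set of positions. Each unordered pair in $\mathcal I$ is observed independently with probability $p$, which gives a symmetric set $\Omega\subseteq\mathcal I$. On $\Omega$ we see $Y=M+N$. The symmetric noise matrix $N$ is arbitrary and may depend on $\Omega$. We write
$$\langle A,B\rangle_\Omega=\frac1p\sum_{(i,j)\in\Omega}A_{ij}B_{ij},\qquad \langle A,B\rangle_{\mathcal I}=\sum_{(i,j)\in\mathcal I}A_{ij}B_{ij},$$
and denote the associated seminorms by $\|\cdot\|_\Omega$ and $\|\cdot\|_{\mathcal I}$. The map $P_\Omega$ sets unobserved entries to zero.

For $X\in\mathbb R^{n\times r}$ with rows $x_i$, the row penalty is
$$Q(X)=\sum_{i=1}^n(\|x_i\|-\alpha)_+^4 .$$
We consider the two standard models, with the objectives of [11] and [10].

**Definition 1 (Positive Semidefinite Model).** Here $\mathcal I=[n]^2$, $n_0=n$, and
$$f(X)=\tfrac12\|XX^\top-Y\|_\Omega^2+\lambda Q(X).$$
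The rows of an orthonormal basis for the column space of $Z$ have squared norm at most $\mu r/n$.

**Definition 2 (Rectangular Model).** The target is an $n_1\times n_2$ matrix with singular value decomposition $U_1\Sigma U_2^\top$, where the rows of $U_k$ have squared norm at most $\mu r/n_k$. Put $n=n_1+n_2$ and $n_0=\min(n_1,n_2)$. Let $Z$ stack $U_1\Sigma^{1/2}$ on top of $U_2\Sigma^{1/2}$, so that the target is an off-diagonal block of $M$. The set $\mathcal I$ consists of the two off-diagonal blocks. With $J=\mathrm{diag}(I_{n_1},-I_{n_2})$,
$$f(X)=\|XX^\top-Y\|_\Omega^2+\tfrac12\|X^\top JX\|_F^2+\lambda Q(X).$$

The middle term is the usual one that balances the two factors. In both models we set $\nu=\mu r/n_0$. The rows of the orthogonal projector onto the column space of $Z$ then have norm at most $\sqrt\nu$, and the rows of $Z$ satisfy $\|z_i\|^2\le\nu\sigma_1$.

**Goal:** Find the smallest $p$ for which, when $N=0$, every local minimum of $f$ satisfies $XX^\top=M$.

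**Remark 3.** This asks for more than the convergence of a particular algorithm. The critical points depend on $\Omega$ in an uncontrolled way, so we need estimates that hold for all $X$ at once.

We write $\|A\|$ for the operator norm, $\|A\|_\infty$ for the largest absolute entry, and $\|A\|_4=\|AA^\top\|_F^{1/2}$ for the Schatten 4-norm. We use the standard inequalities $\|AB\|_F\le\|A\|_4\|B\|_4$, $\|AB\|_4\le\|A\|\|B\|_4$ and $\|A\|_4^2\le\|A\|\|A\|_F$. The letter $C$ and the symbol $\gtrsim$ refer to absolute constants, which we do not optimize.

## III. Related Work

Ge, Lee and Ma [11] proved the absence of spurious local minima in the positive semidefinite model when $np$ exceeds a polynomial in $\mu,r,\kappa$ and $\log n$. Ge, Jin and Zheng [10] treated the rectangular model under $n_0p\gtrsim\mu^4r^6\kappa^6\log n$. Chen and Li [5] reduced the requirement in the positive semidefinite case to
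$$np\gtrsim\mu r\kappa\log n+\mu^2r^2\kappa^2. \tag{1}$$
Chen, Li and Ma [6] extended that analysis to rectangular and structured factors, again with a term $\mu^2r^2\kappa^2$. These are the best landscape results we know. We remove the quadratic term, which is the dominant one in (1) as soon as $\mu r\kappa\ge\log n$.

A separate line of work analyzes algorithms with a designed initialization [14], [17]. Stöger and Zhu [16] broke the quadratic rank barrier for factored gradient descent in Gaussian matrix sensing. For completion, Cai, Lu and You [3] obtained near-optimal sample sizes for Riemannian methods with a multiscale initialization. The recent preprint [19] gives an algorithm that uses $O(\mu rn\log n)$ entries regardless of $\kappa$. These results do not describe the set of local minima of $f$, and Theorem 4 shows that their independence of $\kappa$ cannot carry over to it.

Uniform comparisons between $\|\cdot\|_\Omega$ and $\|\cdot\|_F$ are known under spikiness constraints [15] and max-norm constraints [9]. Applied to factors with bounded rows, they leave an additive error that does not shrink as $X$ approaches $Z$. Our inequality has an error proportional to $\|X-Z\|_F$.

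Its proof draws on several existing ideas. Covering numbers were derived from mistake bounds by Zhang [18]. The strong convexity of the log-determinant in an entrywise sense was used for online learning by Christiano [7]. The decomposition by magnitude follows Bourgain [1] and Haviv and Regev [12]. We charge the corrections at all scales to one potential, in the spirit of the entropic descent by which Burstein, Iosevich and Krause [2] save a logarithm for subsampled Fourier matrices.

## IV. Failure of the Factored Objective Below the Threshold

We begin with the negative result. If $\lambda>0$ and $\alpha<\max_i\|z_i\|$, then $Z$ is not even a critical point of the noiseless objective. The following theorem covers every other choice of $\alpha$, together with every $\lambda$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ and $m\ge1$ be integers with $rm\le n/2$, let $\mu=n/(rm)$, and let $\kappa\ge1$. Let $\ell$ be an integer such that*
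$$1\le\ell\le\log n,\qquad \mu r\ge C\,\ell\Big(\frac{2e\log n}{\ell}\Big)^{\ell}\log n. \tag{2}$$
*There is a matrix $M$ in the positive semidefinite model, with parameters $(\mu,r,\kappa)$, for which the following holds when $N=0$. If*
$$\frac{C\mu r\log n}{n}\le p\le\min\Big\{\frac12,\ \frac{\mu r\kappa\,\ell}{4n}\Big\}, \tag{3}$$
*then with probability at least $0.9$, for all $\lambda\ge0$ and all $\alpha\ge\max_i\|z_i\|$, the function $f$ has a local minimum that is not global.*

The proof is in Section VII. We may take $\ell=1$ whenever $\mu r\gtrsim\log^2n$. If $\mu r\ge n^\gamma$ for a fixed $\gamma>0$ and $n$ is large, we may take $\ell=\lfloor c\log n\rfloor$, where $c\in(0,1)$ satisfies $c\log(2e/c)\le\gamma/2$. Spurious minima then persist up to a sampling rate of order $\mu r\kappa\log n/n$.

The bad point spends the column meant for the weakest component of $M$ on a set of rows with no observed entry among them. This costs nothing on the data, and it adds enough curvature to keep the weak component from growing. The minimum is not strict: besides rotations, the entries of that column can vary without changing $f$.

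## V. Proposed Approach: A Localized Restricted Isometry

The quadratic term in (1) has two sources. Let $\Delta=X-Z$ have rows $\delta_i$, and take $\alpha^2$ of order $\nu\sigma_1$.

The first source is the bound on the sampling error. It comes from the spectral gap of $\Omega$ and contains the term $\sqrt{n/p}\,\sum_i\|\delta_i\|^4$, which can be as large as $\sqrt{n/p}\,\alpha^2\|\Delta\|_F^2$. Keeping this below $\sigma_r\|\Delta\|_F^2$ requires $np\gtrsim(\mu r\kappa)^2$. The next theorem replaces the factor $\sqrt{n/p}$ by $(\log n)/p$, at the price of a small relative error.

**Theorem 5.** *Let $1/n\le\varepsilon\le1/4$. Fix a matrix $Z\in\mathbb R^{n\times d}$, of any rank, whose rows have norm at most $a$. With probability at least $1-n^{-3}$, the following holds for all $\Delta_1,\Delta_2\in\mathbb R^{n\times d}$ whose rows have norm at most $a$. With*
$$H=(Z+\Delta_1)(Z+\Delta_1)^\top-(Z+\Delta_2)(Z+\Delta_2)^\top,\qquad\rho^2=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2,$$
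*we have*
$$\big|\,\|H\|_\Omega-\|H\|_{\mathcal I}\,\big|\le3\varepsilon\|H\|_{\mathcal I}+\frac{Ca\rho}{\varepsilon}\sqrt{\frac{\log n}{p}}. \tag{4}$$

There is no condition on $p$ or $d$. To prove (4), we approximate $H$ by correcting one badly predicted entry at a time. A correction of size $\theta$ raises a log-determinant potential by order $\theta^2$, and the total rise is of order $\rho^2$. The approximations therefore have short descriptions, and a union bound applies.

The second source is the penalty. Earlier proofs test the Hessian in the direction $\Delta$, along which the penalty has positive curvature. This forces $\lambda\lesssim\sigma_r/\alpha^2$, while their control of long rows needs $\lambda\gtrsim\sqrt{n/p}$. The two conditions again give $np\gtrsim(\mu r\kappa)^2$.

We instead take $\lambda$ large, so that critical points have no long rows. We then construct a direction of negative curvature that is orthogonal to $x_i$ in every penalized row $i$. Such a direction does not see the radial curvature of the penalty.

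## VI. Guarantees for the Landscape

### A. Guarantee Under Arbitrary Noise

We measure the noise by
$$\zeta=\min\Big\{\|N\|_\Omega,\ \frac{\sqrt r}{p}\|P_\Omega N\|\Big\},$$
and define the following quantity, which can be computed from the data:
$$\lambda_0=6n+\frac1{p\alpha^4}\max_i\sum_{j:(i,j)\in\Omega}Y_{ij}^2 .$$

**Theorem 6.** *There is an absolute constant $C$ such that the following holds in both models. Fix $\alpha$ with $\alpha^2\ge10^8\nu\sigma_1$, and suppose that*
$$p\ge\frac{C\alpha^2\log n}{\sigma_r}. \tag{5}$$
*With probability at least $1-n^{-3}$, for every $N$ and every $\lambda\ge\lambda_0$, each $X$ with*
$$\|\nabla f(X)\|_F\le\lambda\alpha^3\qquad\text{and}\qquad\nabla^2f(X)\succeq-\tfrac14\sigma_rI$$
*satisfies*
$$\|XX^\top-M\|_F\le C\Big(\zeta+\frac{\|\nabla f(X)\|_F}{\sqrt{\sigma_r}}\Big). \tag{6}$$

The proof is in Section VII. We make three comments.

1. The theorem is a quantitative strict saddle property. A point far from the solution has either a large gradient or a Hessian eigenvalue below $-\sigma_r/4$. This is the kind of property used in analyses of saddle-escaping methods [13].
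2. Every local minimum has error $O(\zeta)$. The constant does not depend on $r$ or $\kappa$, and the noise need not be small compared with $\sigma_r$.
3. The objective is that of earlier work, but our $\lambda$ is larger and has no upper limit.

### B. Guarantee for Exact Observations

**Corollary 7.** *In either model, let $N=0$, $\alpha^2=10^8\mu r\sigma_1/n_0$ and $\lambda\ge8n$. If*
$$p\ge\frac{C\mu r\kappa\log n}{n_0},$$
*then with probability at least $1-2n^{-3}$, every critical point of $f$ either satisfies $XX^\top=M$ or has a Hessian eigenvalue below $-\sigma_r/4$. In particular, every local minimum is global and recovers $M$ exactly.*

For square matrices with bounded $\kappa$, this rate matches the lower bound of Candès and Tao [4], which applies to every method. For large $\kappa$ and $\mu r\ge n^\gamma$, it matches Theorem 4.

## VII. Proofs

We prove the results in the order in which they were stated. Four technical lemmas are proved in the appendix.

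### A. Proof of Theorem 4

Take disjoint sets $B_1,\dots,B_r\subset[n]$ of size $m$, and let $B_0$ be the remaining indices, so that $|B_0|\ge n/2$. Let the $k$th column of $Z$ be $\sqrt{\kappa/m}\,\mathbf 1_{B_k}$ for $k<r$, and let the last column be $\sqrt{1/m}\,\mathbf 1_{B_r}$. Then $M$ has parameters $(\mu,r,\kappa)$, and $\max_i\|z_i\|^2=\kappa/m$. We view $\Omega$ as a graph, possibly with loops.

**Lemma 8.** *Under (2) and (3), both of the following hold with probability at least $0.9$.*

*(a) Every $j\in B_r$ has at least $\ell$ and at most $2mp$ neighbors in each of $B_1,\dots,B_r$.*

*(b) There is a set $F\subseteq B_0$ with $(F\times F)\cap\Omega=\emptyset$ such that every $j\in B_r$ has at least $\ell$ neighbors in $F$.*

Let $X^\circ$ be $Z$ with its last column replaced by $\sqrt{\kappa/m}\,\mathbf 1_F$. Then $Q(X^\circ)=0$. On $\Omega$, the residual $X^\circ X^{\circ\top}-M$ equals $-1/m$ on $B_r\times B_r$ and vanishes elsewhere. By (a), $f(X^\circ)>0=f(Z)$.

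For $j\in B_r$ define
$$A_j(X)=\sum_{i\notin B_r:\,(i,j)\in\Omega}x_ix_i^\top .$$
We have $M_{ij}=0$ for $i\notin B_r$ and $j\in B_r$. Dropping nonnegative terms of $f(X)$ that vanish at $X^\circ$, we obtain for every $X$
$$
\begin{aligned}
2p\,\big(f(X)-f(X^\circ)\big)&\ge2\sum_{j\in B_r}x_j^\top A_j(X)x_j-\frac2m\sum_{(j,k)\in\Omega\cap B_r^2}\langle x_j,x_k\rangle\\
&\ge2\sum_{j\in B_r}x_j^\top\big(A_j(X)-2pI\big)x_j .
\end{aligned}
$$
The second line uses $2\langle x_j,x_k\rangle\le\|x_j\|^2+\|x_k\|^2$ and the degree bound in (a).

By Lemma 8 and (3), $A_j(X^\circ)$ is diagonal with entries at least $\ell\kappa/m\ge4p$. By continuity, $A_j(X)\succeq2pI$ for all $j\in B_r$ and all $X$ near $X^\circ$. Hence $X^\circ$ is a local minimum. ∎

### B. Proof of Theorem 5

By homogeneity we may assume $a=1/2$. Put $M=ZZ^\top$. On the compact convex set $\mathcal W=\{W\succeq0:\ W_{ii}\le1\text{ for all }i\}$, define
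$$\Phi(W)=\mathrm{tr}\big((I+M)^{-1}(W-M)\big)-\log\det(I+W)+\log\det(I+M).$$
The first lemma collects the properties of this potential. The second is a form of Bernstein's inequality.

**Lemma 9.** *The function $\Phi$ is strictly convex, with minimum $\Phi(M)=0$. For all $W,W'\in\mathcal W$,*
$$\Phi(W')\ge\Phi(W)+\langle\nabla\Phi(W),W'-W\rangle+\tfrac18\|W'-W\|_\infty^2 .$$
*Moreover, $\Phi\big((Z+\Delta)(Z+\Delta)^\top\big)\le3\|\Delta\|_F^2$.*

**Lemma 10.** *For a fixed symmetric matrix $A$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$\big|\,\|A\|_\Omega-\|A\|_{\mathcal I}\,\big|\le3\|A\|_\infty\sqrt{u/p}.$$

**Step 1: successive approximations.** Let $W_b^*=(Z+\Delta_b)(Z+\Delta_b)^\top\in\mathcal W$ for $b=1,2$, so that $H=W_1^*-W_2^*$. Put $\theta_k=2^{1-k}$ and $K=\lceil\log_2(4n/\varepsilon)\rceil$.

The following procedure does not look at $\Omega$. It maintains a closed convex set $\mathcal C\subseteq\mathcal W^2$, and the unique minimizer $(W_1,W_2)$ of $\Psi=\Phi(W_1)+\Phi(W_2)$ over $\mathcal C$. Initially $\mathcal C=\mathcal W^2$ and $W_1=W_2=M$.

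For $k=1,\dots,K$ in turn, repeat the following while some entry $e$ has $|H_e-(W_1-W_2)_e|>\theta_k$. Let $s$ be the sign of $H_e-(W_1-W_2)_e$. Intersect $\mathcal C$ with the half-space
$$\big\{(W_1',W_2'):\ s\,[(W_1'-W_2')_e-(W_1-W_2)_e]\ge\theta_k\big\},$$
recompute the minimizer, and record the triple $(k,e,s)$.

The pair $(W_1^*,W_2^*)$ always remains in $\mathcal C$, so $\Psi\le3\rho^2$ throughout. In a step at level $k$, the changes in $W_1$ and $W_2$ have $\|\cdot\|_\infty$ norms summing to at least $\theta_k$. The new minimizer lies in the old set $\mathcal C$. By first-order optimality of the old minimizer and Lemma 9, $\Psi$ rises by at least $\theta_k^2/16$.

The procedure therefore terminates. If $t_k$ is the number of steps at level $k$ and $S_k=t_1+\dots+t_k$, then
$$\sum_kt_k\theta_k^2\le48\rho^2,\qquad\sum_kS_k\theta_k^2\le\frac43\sum_kt_k\theta_k^2\le64\rho^2. \tag{7}$$

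Let $H^{(k)}$ be the value of $W_1-W_2$ at the end of level $k$, and let $H^{(0)}=0$. Then $\|H-H^{(k)}\|_\infty\le\theta_k$ for $0\le k\le K$. The matrices $H^{(0)},\dots,H^{(k)}$ are determined by $M$, $k$ and the first $S_k$ recorded triples.

**Step 2: decomposition by magnitude.** Let $\mathcal E_k$ be the set of entries $e$ for which $k$ is the first index with $|H^{(k)}_e|\ge\theta_k/\varepsilon$. Let $A_k$ equal $H^{(k)}$ on $\mathcal E_k$ and zero elsewhere, and put $A=\sum_{k=1}^KA_k$. An entry of $\mathcal E_k$ did not qualify at level $k-1$, so
$$\|A_k\|_\infty\le\theta_{k-1}/\varepsilon+\theta_{k-1}+\theta_k\le3\theta_k/\varepsilon .$$
On $\mathcal E_k$ we have $|H_e-A_e|\le\varepsilon|A_e|$. Outside all the $\mathcal E_k$ we have $|H_e|\le2\theta_K/\varepsilon\le1/n$. Hence
$$\|H-A\|_{\mathcal I}\le\varepsilon\|A\|_{\mathcal I}+1,\qquad\|H-A\|_\Omega\le\varepsilon\|A\|_\Omega+p^{-1/2}. \tag{8}$$

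**Step 3: a union bound.** The range of $\varepsilon$ gives $n\ge4$ and $K\le n^2$, so there are at most $2n^2K\le n^5$ possible triples. Given $k$ and $S_k=S$, the matrix $A_k$ thus belongs to a deterministic family of at most $n^{5S}$ symmetric matrices. If $S=0$, then $A_k=0$.

For each $k\le K$ and $S\ge1$, apply Lemma 10 to every member of this family with $u=12S\log n$. The total failure probability is at most $2K\sum_{S\ge1}n^{-7S}\le n^{-3}$. Outside this event, for all $\Delta_1,\Delta_2$ and all $k$,
$$\big|\,\|A_k\|_\Omega-\|A_k\|_{\mathcal I}\,\big|\le\frac{9\theta_k}{\varepsilon}\sqrt{\frac{12S_k\log n}{p}} .$$
The $A_k$ have disjoint supports. The triangle inequality in $\mathbb R^K$ and (7) give
$$\big|\,\|A\|_\Omega-\|A\|_{\mathcal I}\,\big|\le\tau:=\frac{250\rho}{\varepsilon}\sqrt{\frac{\log n}{p}} .$$
By (8), $\|A\|_{\mathcal I}\le\frac43(\|H\|_{\mathcal I}+1)$, and therefore
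$$\big|\,\|H\|_\Omega-\|H\|_{\mathcal I}\,\big|\le2\varepsilon\|A\|_{\mathcal I}+2\tau+2p^{-1/2}\le3\varepsilon\|H\|_{\mathcal I}+2\tau+3p^{-1/2}.$$
If $\rho\ge1/2$, the last term is at most $\tau$, and (4) follows.

**Step 4: small perturbations.** The case $\rho=0$ is trivial. For $0<\rho<1/2$, let $t=1/(2\rho)$. The matrices $t\Delta_1,t\Delta_2$ have rows of norm at most $1/2$ and are covered by Step 3. Let $H_t$ be the corresponding difference. Dividing by $t$ shows that $H_t/t$ satisfies (4) with the original $\rho$. Now
$$H_t/t-H=(t-1)\big(\Delta_1\Delta_1^\top-\Delta_2\Delta_2^\top\big).$$
This matrix has Frobenius norm at most $t\rho^2=\rho/2$, and hence $\Omega$-norm at most $\rho/(2\sqrt p)$. So $H$ satisfies (4) with a larger $C$. ∎

### C. Proof of Theorem 6

The function $f$ is invariant under right multiplication of $X$ by an orthogonal matrix. We may therefore assume that $X^\top Z$ is symmetric and positive semidefinite. Put
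$$\Delta=X-Z,\quad E=XX^\top-M,\quad\Gamma=\Delta^\top\Delta,\quad g=\|\Gamma\|_F=\|\Delta\|_4^2,\quad L_V=XV^\top+VX^\top .$$
Note that $L_\Delta=E+\Delta\Delta^\top$. We use the following known bounds [10, Lemma 6].

**Lemma 11.** *We have $g^2\le2\|E\|_F^2$ and $\sigma_r\|\Delta\|_F^2\le\frac54\|E\|_F^2$.*

Set $\beta=10^{-4}$, so that $\|z_i\|\le\sqrt{\nu\sigma_1}\le\beta\alpha$. We choose absolute constants in the following order: $\eta$ small, then $\varepsilon$ small, then $C$ large. Since $p\le1$ and $\nu\ge1/n$, condition (5) ensures $n\ge1/\varepsilon$.

We work on the event of Theorem 5 for the padded matrix $[Z,0]\in\mathbb R^{n\times2r}$ with $a=6\alpha$. Suppose that $\|\nabla f(X)\|_F\le\lambda\alpha^3$ and that (6) fails. We will find a direction of curvature below $-\sigma_r/4$.

**Step 1: all rows of $X$ have norm at most $2\alpha$.** Let $x_i$ be a longest row, and suppose that $s=\|x_i\|>2\alpha$. Consider the inner product of $x_i$ with the $i$th row of $\nabla f(X)$.

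- The penalty contributes $4\lambda(s-\alpha)^3s\ge\lambda s^4/2$.
- Since $(w-y)w\ge-y^2/4$, the data term contributes at least $-p^{-1}\sum_{j:(i,j)\in\Omega}Y_{ij}^2\ge-(\lambda-6n)s^4/16$.
- The balancing term, if present, contributes $\pm2x_i^\top(X^\top JX)x_i\ge-2ns^4$.

As $\lambda\ge6n$, the total is at least $\lambda s^4/6$. It is also at most $\lambda\alpha^3s<\lambda s^4/8$, a contradiction. In particular, the rows of $\Delta$ have norm at most $3\alpha$.

**Step 2: reduction to the fully observed objective.** In the positive semidefinite model set $T=0$ and $b=1$. In the rectangular model set $T=JZ$ and $b=2$. There $Z^\top JZ=0$, and expanding $\mathrm{tr}(JEJE)$ gives
$$\|X^\top JX\|_F^2=\|E\|_F^2-2\|E\|_{\mathcal I}^2+2\|T^\top X\|_F^2 .$$
Write $\mathcal D(A,B)=\langle A,B\rangle_\Omega-\langle A,B\rangle_{\mathcal I}$. In both models $T^\top Z=0$ and $\|T\|\le\sqrt{\sigma_1}$. Up to an additive constant, $f=f_0+f_1$, where
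$$f_0=\tfrac12\|E\|_F^2+\|T^\top X\|_F^2+\lambda Q(X),\qquad f_1=\tfrac b2\,\mathcal D(E,E)-b\langle N,E\rangle_\Omega .$$

Call $V\in\mathbb R^{n\times r}$ *admissible* if its rows have norm at most $3\alpha$, and
$$\|V\|_F\le2\|\Delta\|_F,\qquad\|VV^\top\|_F\le3\|E\|_F,\qquad\|L_V\|_F\le3\|E\|_F .$$
By Lemma 11, $\Delta$ is admissible. We claim that for every admissible $V$,
$$|\langle\nabla f_1,\Delta\rangle|\le\eta\|E\|_F^2,\qquad|\nabla^2f_1[V,V]|\le\eta\|E\|_F^2. \tag{9}$$

Each of the following matrices has the form in Theorem 5.

| $H$ | $\Delta_1$ | $\Delta_2$ |
|---|---|---|
| $E$ | $[\Delta,0]$ | $0$ |
| $E+VV^\top$ | $[\Delta,V]$ | $0$ |
| $E-VV^\top$ | $[\Delta,0]$ | $[0,V]$ |
| $L_V$ | $[\Delta+V/2,0]$ | $[\Delta-V/2,0]$ |

In each case the rows of $\Delta_1,\Delta_2$ have norm at most $6\alpha$, $\rho\le3\|\Delta\|_F$, and $\|H\|_F\le4\|E\|_F$. By (4) and Lemma 11,
$$\big|\,\|H\|_\Omega-\|H\|_{\mathcal I}\,\big|\le\eta'\|E\|_F,\qquad\eta'=12\varepsilon+\frac{C'}{\varepsilon}\sqrt{\frac{\alpha^2\log n}{p\sigma_r}},$$
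where $C'$ is absolute. By (5), we can make $\eta'\le1$ as small as we wish. Then $|\mathcal D(H,H)|\le9\eta'\|E\|_F^2$, and by polarization $|\mathcal D(E,VV^\top)|\le5\eta'\|E\|_F^2$.

The matrices $L_V$ and $VV^\top$ have rank at most $2r$, Frobenius norm at most $3\|E\|_F$, and $\Omega$-norm at most $5\|E\|_F$. Their $\Omega$-inner products with $N$ are therefore at most $5\zeta\|E\|_F$ in absolute value. This is at most $5\|E\|_F^2/C$, because (6) fails. Claim (9) now follows from
$$
\begin{aligned}
\langle\nabla f_1,\Delta\rangle&=b\,\mathcal D(E,E+\Delta\Delta^\top)-b\langle N,L_\Delta\rangle_\Omega,\\
\nabla^2f_1[V,V]&=b\,\mathcal D(L_V,L_V)+2b\,\mathcal D(E,VV^\top)-2b\langle N,VV^\top\rangle_\Omega .
\end{aligned}
$$

**Step 3: consequences of the small gradient.** Since (6) fails, Lemma 11 gives $|\langle\nabla f,\Delta\rangle|\le\eta\|E\|_F^2$. With (9), we get $\langle\nabla f_0,\Delta\rangle\le2\eta\|E\|_F^2$.

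Let $P=X^\top\Delta$, which is symmetric. From $E=\Delta X^\top+Z\Delta^\top$, $X^\top X=X^\top Z+P$ and $Z^\top\Delta=P-\Gamma$, we obtain
$$\langle E,\Delta X^\top\rangle=\langle\Gamma,X^\top X\rangle+\langle P-\Gamma,P\rangle=\langle\Gamma,X^\top Z\rangle+\|P\|_F^2 .$$
Let $\mathcal A=\{i:\|x_i\|>\alpha\}$ be the set of penalized rows, and put $w_i=4\lambda(\|x_i\|-\alpha)^3/\|x_i\|$ for $i\in\mathcal A$. Then
$$\langle\nabla f_0,\Delta\rangle=2\langle\Gamma,X^\top Z\rangle+2\|P\|_F^2+2\|T^\top\Delta\|_F^2+\sum_{i\in\mathcal A}w_i\langle x_i,\delta_i\rangle .$$
On $\mathcal A$ we have $\langle x_i,\delta_i\rangle\ge\|x_i\|(\|x_i\|-\beta\alpha)\ge\alpha^2/2$. All four terms are thus nonnegative, and each is at most $2\eta\|E\|_F^2$. It follows that
$$\alpha^2\sum_{i\in\mathcal A}w_i\le4\eta\|E\|_F^2, \tag{10}$$
and that
$$\|\Delta X^\top\|_F^2=\langle\Gamma,X^\top Z\rangle+\langle\Gamma,P\rangle\le\big(\eta+\sqrt{2\eta}\big)\|E\|_F^2 .$$
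Take $\eta$ so small that $\eta+\sqrt{2\eta}\le\beta^4/4$. Then $\|E+\Delta\Delta^\top\|_F=\|L_\Delta\|_F\le\beta^2\|E\|_F$. Hence
$$\|E\|_F\le2g,\qquad\|\Delta X^\top\|_F\le\beta^2g,\qquad\|E+\Delta\Delta^\top\|_F\le2\beta^2g. \tag{11}$$

**Step 4: the part of $Z$ that $X$ misses.** Let $\Pi$ project onto the span of the eigenvectors of $\Gamma-\beta^{-2}X^\top X$ with positive eigenvalues. Then $\Pi X^\top X\Pi\preceq\beta^2\Pi\Gamma\Pi$, so
$$\|X\Pi\|_F\le\beta\|\Delta\|_F,\qquad\|X\Pi\|_4\le\beta\sqrt g. \tag{12}$$
Also $\Pi\Gamma\Pi\succeq\Pi(\Gamma-\beta^{-2}X^\top X)\Pi\succeq\Gamma-\beta^{-2}X^\top X$. Taking the inner product with $\Gamma\succeq0$ and using (11) gives
$$\|\Gamma\Pi\|_F\ge\frac{\langle\Pi\Gamma\Pi,\Gamma\rangle}{g}\ge\frac{g^2-\beta^{-2}\|\Delta X^\top\|_F^2}{g}\ge(1-\beta^2)g. \tag{13}$$
Our direction will be a small modification of $Z\Pi=X\Pi-\Delta\Pi$.

**Step 5: making the direction tangent to the penalized rows.** Obtain $\Delta'$ from $\Delta$ by setting to zero its singular values above $\sqrt{\sigma_1}$. Then
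$$\|\Delta'\|\le\sqrt{\sigma_1},\qquad\|\Delta-\Delta'\|_F^2\le g^2/\sigma_1 .$$
The matrix $\Delta'$ is both a left and a right orthogonal projection of $\Delta$. Hence $\|\Delta'X^\top\|_F\le\beta^2g$, and its rows $\delta_i'$ have norm at most $3\alpha$.

Let $\mathcal B=\{i\in\mathcal A:\|\delta_i-\delta_i'\|>\alpha/2\}$. Then $|\mathcal B|\le4g^2/(\alpha^2\sigma_1)$, and
$$\langle x_i,\delta_i'\rangle\ge(\tfrac12-\beta)\,\alpha\|x_i\|\qquad\text{for }i\in\mathcal A\setminus\mathcal B. \tag{14}$$

Let $R$ be the orthogonal projector onto the column space of $T$. Its rows have norm at most $\sqrt\nu$. For a vector $c$ supported on $\mathcal A\setminus\mathcal B$, put
$$U=(I-R)\,\mathrm{diag}(c)\,\Delta',\qquad V_0=Z\Pi-U .$$
Then $T^\top V_0=0$. The $i$th row of $V_0$ is orthogonal to $x_i$ exactly when
$$c_i\langle x_i,\delta_i'\rangle=\langle x_i,\Pi z_i\rangle+\sum_jR_{ij}c_j\langle x_i,\delta_j'\rangle. \tag{15}$$
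Here $|\langle x_i,\Pi z_i\rangle|\le\beta\alpha\|x_i\|$, and
$$\sum_j|R_{ij}|\,|\langle x_i,\delta_j'\rangle|\le\sqrt\nu\,\|\Delta'x_i\|\le\beta\alpha\|x_i\| .$$
By (14), the system (15) over $i\in\mathcal A\setminus\mathcal B$ is strictly diagonally dominant. It has a solution, and that solution satisfies $\max_i|c_i|\le\beta/(\frac12-2\beta)\le3\beta$. With this $c$,
$$\|U\|\le3\beta\sqrt{\sigma_1},\quad\|U\|_4\le3\beta\sqrt g,\quad\|U\|_F\le3\beta\|\Delta\|_F,\quad\|UX^\top\|_F\le3\beta^3g .$$
The rows of $V_0$ have norm at most $\beta\alpha+9\beta\alpha+3\beta\sqrt{\nu\sigma_1}\le11\beta\alpha$.

Finally, obtain $V$ from $V_0$ by setting the rows in $\mathcal B$ to zero. Its rows satisfy $\langle x_i,v_i\rangle=0$ for every $i\in\mathcal A$.

**Step 6: negative curvature.** The bound on $|\mathcal B|$ gives $\|V-V_0\|_F\le22\beta g/\sqrt{\sigma_1}$. Also $\|V-V_0\|\le\|V_0\|\le(1+3\beta)\sqrt{\sigma_1}$. Therefore
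$$\|T^\top V\|_F\le22\beta g,\qquad\|V-V_0\|_4\le5\sqrt{\beta g}.$$
Since $V+\Delta\Pi=X\Pi-U+(V-V_0)$, (12) yields $\|V+\Delta\Pi\|_4\le0.06\sqrt g$. Together with (13), this gives
$$\|VV^\top\|_F\le1.13\,g,\qquad\|\Delta^\top V\|_F\ge\|\Gamma\Pi\|_F-0.06\,g\ge0.93\,g .$$
Setting rows to zero does not increase the Frobenius norm, so
$$\|V\|_F\le(1+4\beta)\|\Delta\|_F,\qquad\|VX^\top\|_F\le\|Z\Pi\|_4\|X\Pi\|_4+\|UX^\top\|_F\le2\beta g .$$
Thus $\|L_V\|_F\le4\beta g$, and $V$ is admissible. By (11),
$$\langle E,VV^\top\rangle=-\|\Delta^\top V\|_F^2+\langle E+\Delta\Delta^\top,VV^\top\rangle\le-0.86\,g^2 .$$

Because $v_i\perp x_i$ on $\mathcal A$, we have $\lambda\nabla^2Q[V,V]=\sum_{i\in\mathcal A}w_i\|v_i\|^2$. By (10), this is at most $4\eta\|E\|_F^2$. Hence
$$
\begin{aligned}
\nabla^2f_0[V,V]&=\|L_V\|_F^2+2\langle E,VV^\top\rangle+2\|T^\top V\|_F^2+\lambda\nabla^2Q[V,V]\\
&\le-1.7\,g^2+4\eta\|E\|_F^2 .
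\end{aligned}
$$
Adding (9) and using $g\ge\|E\|_F/2$, we get $\nabla^2f[V,V]\le-0.4\|E\|_F^2$. This is negative, since the failure of (6) implies $E\ne0$.

By Lemma 11, $\|V\|_F^2\le1.3\|E\|_F^2/\sigma_r$. So $\nabla^2f(X)$ has an eigenvalue at most $-0.3\sigma_r<-\sigma_r/4$, as required. ∎

### D. Proof of Corollary 7

For this $\alpha$, the assumption on $p$ implies (5). It also gives $np\ge C\log n$. By the Chernoff bound, every row then has at most $2np$ observed entries, with probability at least $1-n^{-3}$. Since $|Y_{ij}|\le\alpha^2$, we have $\lambda_0\le8n$ on this event. Now apply Theorem 6 with $\zeta=0$ and $\nabla f(X)=0$. ∎

## VIII. Conclusion

For well-conditioned square matrices, the factored completion objective loses its spurious local minima at the same sampling rate, up to a constant, at which recovery first becomes possible. Ill conditioning costs a factor $\kappa$, and Theorem 4 shows that no tuning of the row penalty avoids this cost. Our lower bound is proved in the positive semidefinite model, and it is sharp when $\mu r$ grows polynomially. The exact logarithmic factor for small $\mu r$ and large $\kappa$ remains open. So does the existence of a different penalty that gives a benign landscape independently of $\kappa$.

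## References

[1] J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.

[2] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[3] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[4] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2010.

[5] J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. *JMLR*, 2019.

[6] J. Chen, X. Li and Z. Ma. Nonconvex matrix completion with linearly parameterized factors. *JMLR*, 2022.

[7] P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

[8] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

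[9] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[10] R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[11] R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

[12] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[13] C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[14] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory*, 2010.

[15] S. Negahban and M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.

[16] D. Stöger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.

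[17] R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inform. Theory*, 2016.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[19] Optimal sampling and nonconvex recovery for matrix completion. Preprint, arXiv:2612.47139.

## Appendix

### A. Proof of Lemma 8

Condition (2) forces $n\ge C$, so $n$ is large. By (3), $mp\ge C\log n$. Part (a) then holds with probability at least $0.99$, by the Chernoff bound and a union bound.

For (b), let $h$ be the largest integer with $(1-p)^h\ge1000\log n/(np)$, and let $h'=\lceil1/p\rceil$. Then $0\le hp\le\log n$ and $(1-p)^h\le2000\log n/(np)$.

We build $F$ one vertex at a time. A vertex of $B_0$ is *available* if it has not been chosen, has no loop, and has no neighbor among the chosen vertices. In the first phase we choose the available vertex of least index, $h$ times. In the second phase, while some $j\in B_r$ has fewer than $\ell$ chosen neighbors, we take the least such $j$ and choose its least available neighbor. We allow at most $h'$ steps in this phase.

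To analyze the process, take independent Bernoulli($p$) variables $\omega_{t,i}$, for $0\le t\le h+h'$ and $i\in B_0$, independent of the edges meeting $B_r$. Let $\omega_{0,i}$ indicate the loop at $i$. When the $t$th vertex is chosen, let $\omega_{t,i}$ indicate its edge to each unchosen $i\in B_0$. Draw all remaining edges independently. The $t$th choice depends only on earlier rows of $\omega$ and on the edges meeting $B_r$, so $\Omega$ has the correct distribution.

Call $i$ *safe* if $\omega_{t,i}=0$ for all $t$. A safe vertex stays available until it is chosen. Vertices are safe independently, each with probability
$$q=(1-p)^{h+h'+1}\ge(1-p)^h/16 ,$$
so $|B_0|pq\ge31\log n$. By the Chernoff bound, with probability at least $0.99$ there are at least $h$ safe vertices, and every $j\in B_r$ has at least $\ell$ safe neighbors. On this event neither phase runs out of available vertices.

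It remains to bound the length of the second phase. The first phase is independent of the edges meeting $B_r$. Given that it finishes, a vertex $j\in B_r$ has fewer than $\ell$ chosen neighbors with probability
$$\sum_{i<\ell}\binom hi p^i(1-p)^{h-i}\le(1-p)^h\sum_{i\le\ell}\frac{(2\log n)^i}{i!}\le\frac{2000\log n}{np}\Big(\frac{2e\log n}{\ell}\Big)^\ell .$$
Each such vertex needs at most $\ell$ further steps. Since $m/n=1/(\mu r)$, condition (2) bounds the expected number of steps needed by $2000/(Cp)$. By Markov's inequality, $h'$ steps suffice with probability at least $0.99$ when $C$ is large. ∎

### B. Proof of Lemma 9

Write $A=(I+W)^{-1}$. Then
$$\nabla\Phi(W)=(I+M)^{-1}-A,\qquad\nabla^2\Phi(W)[H,H]=\|A^{1/2}HA^{1/2}\|_F^2 .$$
So $\Phi$ is strictly convex, with minimum $0$ at $M$. For $W\in\mathcal W$ we have $\|A^{-1/2}e_i\|^2=1+W_{ii}\le2$. Hence
$$|H_{ij}|=\big|(A^{-1/2}e_i)^\top A^{1/2}HA^{1/2}(A^{-1/2}e_j)\big|\le2\|A^{1/2}HA^{1/2}\|_F .$$
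Thus $\nabla^2\Phi(W)[H,H]\ge\|H\|_\infty^2/4$ on $\mathcal W$, and Taylor's formula gives the first inequality.

For the second, let $X_t=Z+t\Delta$, $A_t=(I+X_tX_t^\top)^{-1}$ and $\psi(t)=\Phi(X_tX_t^\top)$. Then $\psi(0)=\psi'(0)=0$. Since $0\preceq A_t\preceq I$ and $\|A_t^{1/2}X_t\|\le1$,
$$\psi''(t)=\big\|A_t^{1/2}(X_t\Delta^\top+\Delta X_t^\top)A_t^{1/2}\big\|_F^2+2\langle A_0-A_t,\Delta\Delta^\top\rangle\le6\|\Delta\|_F^2 .$$
Therefore $\psi(1)\le3\|\Delta\|_F^2$. ∎

### C. Proof of Lemma 10

Let $y=\|A\|_\Omega$, $x=\|A\|_{\mathcal I}$ and $B=2\|A\|_\infty^2/p$. Grouping entries into unordered pairs writes $y^2$ as a sum of independent variables in $[0,B]$. The sum has mean $x^2$ and variance at most $Bx^2$. By Bernstein's inequality [8, Chapter 7], with probability at least $1-2e^{-u}$,
$$|y-x|\,(y+x)\le x\sqrt{2Bu}+Bu .$$
If $|y-x|>2\sqrt{Bu}$, then dividing by $y+x\ge|y-x|$ gives $|y-x|\le(\sqrt2+\frac12)\sqrt{Bu}$, a contradiction. So $|y-x|\le2\sqrt{Bu}\le3\|A\|_\infty\sqrt{u/p}$. ∎

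### D. Proof of Lemma 11

The matrix $S=Z^\top\Delta$ is symmetric. Expanding $E=Z\Delta^\top+\Delta Z^\top+\Delta\Delta^\top$ gives
$$\|E\|_F^2=g^2+4\langle S,\Gamma\rangle+2\|S\|_F^2+2\langle Z^\top Z,\Gamma\rangle .$$
Since $Z^\top X=Z^\top Z+S$, the right side can be written in two ways:
$$
\begin{aligned}
\|E\|_F^2&=\tfrac12g^2+\tfrac12\|\Gamma+2S\|_F^2+2\langle Z^\top X,\Gamma\rangle\\
&=\|\Gamma+\sqrt2S\|_F^2+(4-2\sqrt2)\langle Z^\top X,\Gamma\rangle+(2\sqrt2-2)\langle Z^\top Z,\Gamma\rangle .
\end{aligned}
$$
Every term is nonnegative. The first line gives $g^2\le2\|E\|_F^2$. The second gives the other bound, because $\langle Z^\top Z,\Gamma\rangle\ge\sigma_r\|\Delta\|_F^2$ and $2\sqrt2-2\ge4/5$. ∎
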